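# Stick-Breaking Random Measures and the Law of the Breaks

Claude

*Autonomous unpublished manuscript*

## Abstract

The stick-breaking construction of the beta process uses i.i.d. $\mathrm{Beta}(1,\alpha)$ breaks. We ask what other breaks can do. We characterize the completely random measures that arise from i.i.d. breaks, and recover the break law from the Lévy measure through an alternating random series. It follows that every Lévy density $f(\pi)/\pi$ on $(0,1)$ with $f$ bounded and nonincreasing has such a construction. With geometrically growing rounds, i.i.d. breaks give the three-parameter beta process with discount $d\in(0,1)$ exactly when $\alpha+d\ge1$. Finally, we show that every beta process has a stick-breaking construction with independent breaks, all but finitely many of which are deterministic. Its truncation bound after $R$ rounds decays as $e^{-R/\alpha}$ rather than $(\alpha/(1+\alpha))^R$, and this rate is optimal.

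## 1 Introduction

The beta process (Hjort, 1990) is the prior that underlies the Indian buffet process (Thibaux and Jordan, 2007). Paisley et al. (2010) constructed it in rounds. Each round has a Poisson number of atoms, and an atom of round $i$ receives the $i$th piece of its own $\mathrm{Beta}(1,\alpha)$ stick. Paisley, Blei and Jordan (2012) verified the construction by summing the Lévy measures of the rounds, and used this decomposition to bound the truncation error. Broderick et al. (2012) obtained the three-parameter beta process from Pitman–Yor sticks, and Roy (2014) allowed general random partitions.

These results start from a stick and compute a Lévy measure. We study the inverse problem: given the Lévy measure, is there a stick with independent breaks that produces it, and how fast can that stick be used up?

Two lines of work are close to this question. The first represents weights as $Ve^{-T}$, with $T$ gamma distributed and $V$ adapted to the target (Roychowdhury and Kulis, 2015; Campbell et al., 2019, building on Bondesson, 1982). In general these are not the pieces of a stick with i.i.d. breaks, since the law of $V$ is unrelated to that of the discarded fractions.

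The second concerns the structural distribution of a random partition, which is the law of a size-biased piece. Pitman and Yor (1996) showed that every nonincreasing density is the structural distribution of some partition, with no claim of i.i.d. breaks. Gnedin and Pitman (2005, Section 7) showed that a structural distribution comes from at most one regenerative composition, a class that includes i.i.d. sticks. Their test for existence asks that infinitely many recursively computed quantities be nonnegative; see also Gnedin (2010, Section 4.1).

In this paper we solve the i.i.d. problem by an explicit random series (Section 3). We use the solution to construct a large class of priors, and to show that this class is maximal in a natural sense (Section 4.1). We then obtain power laws from i.i.d. breaks (Section 4.2). In Section 5 we drop the requirement that the breaks be identically distributed, and find a stick for the beta process with the optimal truncation rate.

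## 2 Stick-Breaking Random Measures

We first fix the class of random measures, and then state the construction with general breaks.

### 2.1 Completely random measures

Let $\mu$ be a non-atomic measure on $\Omega$ with $\mu(\Omega)=\gamma\in(0,\infty)$. We write $H\sim\mathrm{CRM}(\lambda)$ if $H=\sum\pi\delta_\theta$, where the points $(\theta,\pi)$ form a Poisson process on $\Omega\times(0,1]$ with mean measure $\mu\times\lambda$. We assume that $H$ has finite mean. After moving a constant into $\mu$, we can then take $\int\pi\,\lambda(d\pi)=1$.

The *size-biased weight* $P$ is a random variable with law $\pi\lambda(d\pi)$. Its moments $\mathbb{E}P^{n-1}=\int\pi^n\lambda(d\pi)$ determine $\lambda$. We exclude the trivial case $P\equiv1$.

Let $B$ denote the $\mathrm{Beta}(1,\alpha)$ law, with density $b(x)=\alpha(1-x)^{\alpha-1}$. The beta process $\mathrm{BP}(\alpha,\mu)$ has Lévy measure $\lambda_\alpha(d\pi)=\pi^{-1}b(\pi)\,d\pi$, so its size-biased weight has law $B$.

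### 2.2 Stick-breaking with general breaks

Given laws $F_1,F_2,\dots$ on $(0,1]$, define

$$H=\sum_{i=1}^\infty\sum_{j=1}^{C_i}V_{ij}^{(i)}\prod_{l=1}^{i-1}\bigl(1-V_{ij}^{(l)}\bigr)\,\delta_{\theta_{ij}},\tag{1}$$

$$C_i\sim\mathrm{Poisson}(\gamma),\qquad V_{ij}^{(l)}\sim F_l,\qquad\theta_{ij}\sim\mu/\gamma,$$

with all variables independent and atoms of weight zero discarded. If all $F_l$ equal one law $F$, we call (1) an *i.i.d. construction*.

We write $*$ for multiplicative convolution of measures on $(0,1]$, and $\tilde F$ for the image of $F$ under $v\mapsto1-v$, restricted to $(0,1]$. We identify absolutely continuous measures with their densities. The marking and superposition theorems (Kingman, 1993) give the following lemma, as in Paisley, Blei and Jordan (2012, Theorem 1).

**Lemma 1 (Lévy measure of a stick)** *Let $V_l\sim F_l$, and suppose $\prod_l\mathbb{E}(1-V_l)=0$. Then (1) is a $\mathrm{CRM}(\lambda)$ with*

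$$\lambda=\sum_{i\ge1}\lambda_i,\qquad\lambda_i=\tilde F_1*\cdots*\tilde F_{i-1}*F_i,\qquad\sum_{i>R}\int\pi\,\lambda_i(d\pi)=\prod_{l\le R}\mathbb{E}(1-V_l).$$

*Inserting a new first break with law $F$ changes $\lambda$ into $F+\tilde F*\lambda$.*

The case $R=0$ shows that $\mathbb{E}H(\Omega)=\gamma$, so the mean size of a round is fixed by the target process.

## 3 The Break Law from the Lévy Measure

We first associate a random variable $Z$ with $\lambda$. We then show that its density decides whether an i.i.d. construction exists, and gives the break law when it does.

### 3.1 An alternating series

Let $P_1,P_2,\dots$ be independent copies of $P$, and set

$$Z=P_1-P_1P_2+P_1P_2P_3-\cdots.\tag{2}$$

The next lemma is a standard fact about perpetuities (Vervaat, 1979).

**Lemma 2 (fixed point)** *Let $P\in[0,1]$ with $\mathbb{E}P<1$. The law of $Z$ is the only law on $[0,1]$ that satisfies*

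$$Z=_dP(1-Z),\tag{3}$$

*with $P$ and $Z$ independent on the right. It depends weakly continuously on the law of $P$.*

*Proof.* The composition of the maps $z\mapsto P_i(1-z)$, $i\le n$, sends $[0,1]$ onto an interval of length $P_1\cdots P_n\to0$. These intervals are nested and shrink to (2), which gives existence and uniqueness. Equation (3) passes to weak limits, so continuity follows from uniqueness and compactness. $\square$

### 3.2 Calculating the break law

**Theorem 1** *A $\mathrm{CRM}(\lambda)$ has an i.i.d. construction if and only if $Z$ has a bounded nonincreasing density $g$ on $(0,1)$. The break law is then unique, and is given by*

$$\mathbb{P}(V>x)=\frac{g(x+)}{g(0+)},\qquad0\le x<1.$$

*Proof.* For $V\sim F$, let $Z_F$ have density $\mathbb{P}(V>x)/\mathbb{E}V$. This defines a bijection from the laws on $(0,1]$ to the laws with a bounded nonincreasing density on $(0,1)$. Integration gives, for $n\ge1$,

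$$\mathbb{E}Z_F^{n-1}=\frac{\mathbb{E}V^n}{n\,\mathbb{E}V},\qquad\mathbb{E}(1-Z_F)^{n-1}=\frac{1-\mathbb{E}(1-V)^n}{n\,\mathbb{E}V}.$$

By Lemma 1, the Lévy measure $\lambda_F$ of the i.i.d. construction satisfies

$$\int\pi^n\lambda_F(d\pi)=\sum_{i\ge1}\bigl(\mathbb{E}(1-V)^n\bigr)^{i-1}\,\mathbb{E}V^n=\frac{\mathbb{E}Z_F^{n-1}}{\mathbb{E}(1-Z_F)^{n-1}}.$$

Hence $\lambda_F=\lambda$ if and only if $\mathbb{E}Z_F^{n-1}=\mathbb{E}P^{n-1}\,\mathbb{E}(1-Z_F)^{n-1}$ for all $n$. Moments determine laws on $[0,1]$, so this says that $Z_F$ solves (3). By Lemma 2, it is equivalent to $Z_F=_dZ$. $\square$

The moment formulas above are those of Gnedin and Pitman (2005, 2008). What we add is the reduction to (3), which can be solved for every $\lambda$.

For $P\sim\mathrm{Beta}(1,\alpha)$, the product rule for beta variables shows that $\mathrm{Beta}(1,\alpha+1)$ solves (3); see Chamayou and Letac (1991) for identities of this kind. Theorem 1 then returns $\mathbb{P}(V>x)=(1-x)^\alpha$, the construction of Paisley et al. (2010).

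The argument also settles the corresponding question for regenerative compositions.

**Corollary 1** *A law of $P$ on $[0,1]$ with $\mathbb{E}P<1$ is the structural distribution of a regenerative composition structure if and only if the distribution function of $Z$ is concave on $[0,\infty)$.*

*Proof.* By Gnedin and Pitman (2005, Theorem 5.2), these structures are indexed by a drift $\delta\ge0$ and a measure $F$ on $(0,1]$ with $\delta+\int x\,F(dx)=1$. Their structural moments are

$$\mathbb{E}P^{n-1}=\frac{\int x^nF(dx)}{n\delta+\int(1-(1-x)^n)F(dx)},\qquad n\ge2.$$

Let $Z_F$ have mass $\delta$ at zero and density $F((x,1])$ on $(0,1)$. These are exactly the laws on $[0,1]$ with a concave distribution function. The ratio above equals $\mathbb{E}Z_F^{n-1}/\mathbb{E}(1-Z_F)^{n-1}$, and we conclude as before. $\square$

## 4 Some Processes with Identically Distributed Breaks

We next give conditions that can be read directly from the Lévy density.

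### 4.1 Self-decomposable processes

The law of $H(\Omega)$ is self-decomposable exactly when $P$ has a nonincreasing density. The bounded case is the class for which Campbell et al. (2019, Theorem 3.1) give a Bondesson series, restricted to weights in $(0,1]$. Every member of this class has an i.i.d. construction.

**Theorem 2** *For $H\sim\mathrm{CRM}(\lambda)$, the following are equivalent.*

*(a) $\lambda(d\pi)=\pi^{-1}f(\pi)\,d\pi$ with $f$ bounded and nonincreasing.*

*(b) $sH$ has an i.i.d. construction for every $s\in(0,1]$.*

*(c) $H+H'$ has an i.i.d. construction for every independent $H'\sim\mathrm{BP}(\alpha,\kappa\mu)$ with $\alpha\ge1$ and $\kappa>0$.*

*When they hold, the breaks of $H$ are distributed as $AY^*$, with independent factors. Here $\mathbb{P}(A>x)=f(x+)/f(0+)$, and $Y^*$ has the law of $Y=1-Z$ reweighted by $1/Y$.*

*Proof.* Assume (a). Put $c=f(0+)$ and set $f=0$ above $1$. By (3), $Z$ has the density

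$$g(x)=\mathbb{E}\bigl[Y^{-1}f(x/Y)\bigr],$$

which is nonincreasing, with $g(0+)=c\,\mathbb{E}Y^{-1}$. To see that this is finite, note that (3) gives

$$\mathbb{P}(Y<y)\le\mathbb{P}(P>1-y)\,\mathbb{P}(Y>1-y)\le cy\,\mathbb{P}(Z<y),$$

$$\mathbb{P}(Z<y)\le\mathbb{P}(P<\sqrt y)+\mathbb{P}(Y<\sqrt y)\le2c\sqrt y.$$

The second line uses the bound $\mathbb{P}(Y<y)\le cy$ from the first. Thus $\mathbb{P}(Y<y)\le2c^2y^{3/2}$, and $\mathbb{E}Y^{-1}<\infty$. Theorem 1 gives a construction for $H$, with $\mathbb{P}(V>x)=g(x+)/g(0+)=\mathbb{P}(AY^*>x)$.

The size-biased weight of $sH$ is $sP$. That of $H+H'$ has law $w\,\mathrm{Law}(P)+(1-w)B$, where $w=1/(1+\kappa)$. Both again have bounded nonincreasing densities, so (b) and (c) hold.

*(b) implies (a).* Let $Z_s$ be the series for $sP$. Then $Z_s\le s$ and $Z_s/s=_dP(1-Z_s)$, so $Z_s/s$ converges in law to $P$ as $s\to0$. Concavity of distribution functions passes to the limit. Since $P>0$, it has a nonincreasing density. This density is bounded because $Z_1\le P_1$ gives $\mathbb{P}(P\le x)\le\mathbb{P}(Z_1\le x)\le Cx$.

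*(c) implies (a).* Let $\alpha\to\infty$ with $w$ fixed. By Lemma 2, the series $Z_w$ for the law $w\,\mathrm{Law}(P)+(1-w)\delta_0$ has a concave distribution function. By (3),

$$w^{-1}\mathbb{P}(Z_w>x)=\mathbb{P}\bigl(P(1-Z_w)>x\bigr),\qquad\mathbb{P}(Z_w>0)\le w.$$

Letting $w\to0$ shows that $\mathbb{P}(P>x)$ is convex. The series $Z'$ for any one of the sums $H+H'$ satisfies $w\,\mathbb{P}(P\le x)\le\mathbb{P}(Z'\le x)\le Cx$, so the density of $P$ is bounded. $\square$

The class (a) contains all finite sums of independent beta processes with concentrations at least one and proportional base measures. It is also closed under Bernoulli updating, since $M$ observations multiply the Lévy density of the unobserved atoms by $(1-\pi)^M$. For concentrations below one, the construction is fragile.

**Corollary 2** *If $H\sim\mathrm{BP}(\alpha,\mu)$ with $\alpha<1$, then $sH$ has no i.i.d. construction for any $s\in(0,1)$.*

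*Proof.* Here $Y=1-Z_s\ge1-s$. On $(0,s(1-s))$ the density $\mathbb{E}[(sY)^{-1}b(x/(sY))]$ of $Z_s$ is therefore strictly increasing. $\square$

### 4.2 Power laws from growing rounds

For $0<d<1$ and $\alpha>-d$, the three-parameter beta process (Teh and Görür, 2009) has Lévy density proportional to $\pi^{-1-d}(1-\pi)^{\alpha+d-1}$. Its size-biased weight has an unbounded density at zero, so it has no i.i.d. construction. Broderick et al. (2012) let the break law change along the stick. We instead keep one break law $F$ and take $C_i\sim\mathrm{Poisson}(\beta\gamma r^{i-1})$ in (1), with $\beta,r>0$. We call this a *geometric construction*.

Write $V\sim F$ and $W=1-V$. The geometric construction gives a $\mathrm{CRM}(\lambda)$ if and only if

$$\lambda=\beta F+r\tilde F*\lambda.\tag{4}$$

Necessity follows by splitting off the first round. Conversely, first moments in (4) give $r\,\mathbb{E}W<1$, so iterating (4) yields $\lambda=\beta\sum_ir^{i-1}\lambda_i$.

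**Theorem 3** *Let $0<d<1$.*

*(i) Suppose $\lambda(d\pi)=\pi^{-1-d}\ell(\pi)\,d\pi$, where $\ell$ is bounded, nonincreasing and zero on $[1,\infty)$, and*

$$J=\int_0^\infty x^{-1-d}\bigl(\ell(0+)-\ell(x)\bigr)dx<\infty.$$

*Then $\mathrm{CRM}(\lambda)$ has a geometric construction with $r>1$.*

*(ii) The three-parameter beta process has a geometric construction if and only if $\alpha+d\ge1$.*

*Proof of (i).* If $\ell=1-d$ on $(0,1)$, take $V$ uniform, $r=1+d$ and $\beta=1-d$. Then $\lambda_i$ has density $(-\ln\pi)^{i-1}/(i-1)!$, and the exponential series gives $\lambda$. We now suppose that $\ell$ is not constant on $(0,1)$.

For $v\in(0,1)$ and $w=1-v$, the measure

$$Q_v=w^d\lambda-\delta_w*\lambda=w^dx^{-1-d}\bigl(\ell(x)-\ell(x/w)\bigr)dx$$

is nonnegative. It has mass $(1-w^d)J$ and first moment $w^d-w$.

Write $\ell(x)=\eta((x,1])$ for a finite measure $\eta$, and let $A$ have law proportional to $a^{1-d}\eta(da)$. Independently, let $Y_v$ have density proportional to $y^{-d}$ on $(w,1)$, with $Y_0=1$. Substituting $x=ay$ shows that

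$$x\,Q_v(dx)=(w^d-w)\,M_v(dx),\qquad M_v=\mathrm{Law}(AY_v).$$

The map $v\mapsto M_v$ is weakly continuous on $[0,1]$.

Put $\psi(v)=(w^d-w)/v$ and $\psi(0)=1-d$. This function is continuous, nonincreasing by concavity of the numerator, and positive on $[0,1)$. Since $Y_v\le1$ and $A\not\equiv1$, we have $M_v(\psi)\ge\mathbb{E}\psi(A)>0$. Hence

$$\sigma\mapsto\sigma(\psi)^{-1}\int\psi(v)M_v\,\sigma(dv)$$

is a continuous self-map of the nonempty compact convex set of laws on $[0,1]$ with $\sigma(\psi)\ge\mathbb{E}\psi(A)$. By the Schauder–Tychonoff theorem it has a fixed point $\sigma$, and $\sigma(\{0\})=0$.

The measure $F'(dv)=\sigma(dv)/v$ satisfies $\sigma(\psi)F'=\int_{(0,1)}Q_v\,F'(dv)$. Its mass is at most $J/\sigma(\psi)$, because $1-w^d\le v$. Normalizing it to a probability $F$ gives

$$\sigma(\psi)F=\mathbb{E}[W^d]\,\lambda-\tilde F*\lambda.$$

This is (4) with $r=1/\mathbb{E}W^d$ and $\beta=r\sigma(\psi)$.

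*Proof of (ii).* Put $p=\alpha+d$, so that $\ell(x)$ is proportional to $(1-x)^{p-1}$ on $(0,1)$. If $p\ge1$, part (i) applies.

Suppose that $p<1$ and (4) holds. Since $\beta F\le\lambda$, the density of $W$ is $O(w^{p-1})$ at zero, and so $\mathbb{E}W^{-\alpha}<\infty$. For $s>d$, (4) gives

$$\beta\,\mathbb{E}V^s=(1-r\,\mathbb{E}W^s)\int\pi^s\lambda(d\pi).$$

The integral diverges as $s\downarrow d$, so $r\,\mathbb{E}W^d=1$. With $\ell_0=\ell-\ell(0+)$ on $(0,\infty)$, we can therefore rewrite (4) as

$$\beta F(x)=r\,x^{-1-d}\,\mathbb{E}\bigl[W^d\bigl(\ell_0(x)-\ell_0(x/W)\bigr)\bigr].$$

The integral $I=\int_0^\infty x^{-1-p}\ell_0(x)\,dx$ converges absolutely. Multiplying by $x^{-\alpha}$ and using Fubini's theorem gives

$$\beta\,\mathbb{E}V^{-\alpha}=r\bigl(\mathbb{E}W^d-\mathbb{E}W^{-\alpha}\bigr)I.$$

An antiderivative of $x^{-1-p}(1-x)^{p-1}$ is $-p^{-1}((1-x)/x)^p$. Hence $I$ is proportional to $\lim_{x\to0}x^{-p}((1-x)^p-1)=0$. This gives $\mathbb{E}V^{-\alpha}=0$, a contradiction. $\square$

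The ordinary beta process escapes this obstruction because $\mathbb{E}W^{-\alpha}=\infty$ for $\mathrm{Beta}(1,\alpha)$ breaks.

## 5 A Faster Stick for the Beta Process

By Theorem 1, $B$ is the only i.i.d. break law for the beta process. Its expected leftover after $R$ breaks is $(\alpha/(1+\alpha))^R$. Independent breaks can do better.

**Theorem 4** *For every $\alpha>0$ there are an integer $R_0$ and laws $F_1,F_2,\dots$ on $(0,1)$ such that (1) is a $\mathrm{BP}(\alpha,\mu)$ and*

$$V_{ij}^{(l)}=1-e^{-1/\alpha}\quad\text{for all }l>R_0.$$

We choose every break after the first explicitly, so that the resulting Lévy measure falls slightly short of $\lambda_\alpha$ at small weights. We then solve for a first break that makes up the difference.

### 5.1 Solving for the first break

Fix $a=\frac12\min(\alpha,1)$, and write $|\cdot|_1$ for the total variation norm. Let $\mathcal D$ be the space of functions on $(0,1)$ with $\int xD(x)\,dx=0$ and

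$$\|D\|:=|D|_1+\sup_x\frac{x|D(x)|}{(1-x)^\alpha}<\infty.$$

Since $(1-x)^\alpha$ is decreasing, every integrable $\Delta$ satisfies

$$\tilde\Delta*D\in\mathcal D,\qquad\|\tilde\Delta*D\|\le|\Delta|_1\|D\|.\tag{5}$$

We use three lemmas, which are proved in the appendix. The first inverts the linearization of $F\mapsto F+\tilde F*\lambda_\alpha$, the second gives positivity, and the third controls the effect of a long run of beta breaks.

**Lemma 3 (linear equation)** *There is a linear map $S:\mathcal D\to L^1(0,1)$ such that $\Delta=SD$ satisfies*

$$\int\Delta=0,\qquad\Delta+\tilde\Delta*\lambda_\alpha=D,\qquad|\Delta(x)-D(x)|\le C\|D\|\,x^{a-1}b(x).$$

*The constant $C$ depends only on $\alpha$.*

**Lemma 4 (first break)** *Given $\alpha,c_0,C_0>0$, the following holds for all small enough $\varepsilon>0$. Suppose $D=\lambda_\alpha-\lambda'$ belongs to $\mathcal D$ and satisfies*

$$\|D\|\le C_0\varepsilon,\qquad xD(x)\ge\varepsilon\left(\frac{c_0}{(1+t)^2}-\frac{C_0}{(1+t)^3}\right),\quad t=-\ln x.\tag{6}$$

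*Then there is a probability density $F$ on $(0,1)$ with $F+\tilde F*\lambda'=\lambda_\alpha$.*

**Lemma 5 (smoothing)** *Let $p_k$ be the $\mathrm{Gamma}(k,\alpha)$ density. Let $D_0$ be a signed measure on $[0,\infty)$ with positive total mass and $\int e^{at}|D_0|(dt)<\infty$. Then the negative part of the additive convolution $p_k*D_0$ satisfies*

$$\sup_{t>0}\,(1+t)^3(p_k*D_0)^-(t)\to0\quad\text{as }k\to\infty.$$

### 5.2 The remaining breaks

*Proof of Theorem 4.* We use the coordinate $t=-\ln\pi$. In it, $*$ is additive convolution, $\tilde B^{*k}$ has density $p_k$, and the quantity $xD(x)$ in (6) is the density of $D$. Constants $C$ depend only on $\alpha$, and $0<\varepsilon<1$.

The measure $\lambda_\alpha$ has density $\alpha+\varphi(t)$, where $\varphi(t)=\alpha((1-e^{-t})^{\alpha-1}-1)$. Let

$$L=\mathbb{E}_B[-\ln V]=\int_0^1\frac{1-(1-x)^\alpha}{x}\,dx.$$

Then $\int e^{at}|\varphi|<\infty$. The identity $(1-x)^{\alpha-1}=(1-x)^\alpha+x(1-x)^{\alpha-1}$ gives $\int\varphi=1-\alpha L$.

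*The end of the stick.* Put $t_0=-\ln(1-e^{-1/\alpha})$. The function $\xi\mapsto-\ln(1-e^{-\xi})$ is convex, and $-\ln(1-V)$ has mean $1/\alpha$ under $B$. Hence $L\ge t_0$, and $\tau=L-t_0+\varepsilon/\alpha$ is positive.

Take one break $V_*=1-e^{-\tau-U/\alpha}$ with $U$ uniform on $(0,1)$, and follow it by constant breaks $1-e^{-1/\alpha}$. The pieces after $V_*$ lie at $t=\tau+t_0+(U+i)/\alpha$ for $i\ge0$. This stick therefore has Lévy measure

$$\lambda^0=\mathrm{Law}(V_*)+\alpha\mathbf 1\{t>\tau+t_0\}\,dt.$$

The difference $D_0=\lambda_\alpha-\lambda^0$ has total mass $(1-\alpha L)+\alpha(\tau+t_0)-1=\varepsilon$, and it satisfies the hypotheses of Lemma 5. Choose $k$ so that

$$(p_k*D_0)^-\le\varepsilon(1+t)^{-3}.\tag{7}$$

It follows that $|p_k*D_0|_1\le2\varepsilon$.

*A heavy-tailed break.* Let $N$ be the break law under which $\xi=-\ln(1-V)$ has tail $\mathbb{P}(\xi>t)=\min(1,t^{-2})$. Set $F_\varepsilon=(1-\varepsilon)B+\varepsilon N$ and

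$$D_N:=\lambda_\alpha-N-\tilde N*\lambda_\alpha=\alpha\,\mathbb{P}(\xi>t)\,dt+\varphi-\tilde N*\varphi-N.$$

This is a finite signed measure.

*Assembling the stick.* Let $m=\lceil\alpha\rceil+1$. Let $\lambda'$ be the Lévy measure of the stick whose breaks are, in order:

- $m$ breaks with law $B$;
- one break with law $F_\varepsilon$;
- $k$ breaks with law $B$;
- the break $V_*$, followed by the constant breaks.

Since $B+\tilde B*\lambda_\alpha=\lambda_\alpha$, repeated use of Lemma 1 gives

$$D:=\lambda_\alpha-\lambda'=\varepsilon\,p_m*D_N+(p_m*\tilde F_\varepsilon)*(p_k*D_0).$$

We now check (6). Both $\lambda_\alpha$ and $\lambda'$ have first moment one. For any finite signed measure $\nu$,

$$|p_m*\nu|(t)\le C|\nu|_1\min(t,1)^{m-1}\le C|\nu|_1(1-e^{-t})^\alpha.$$

Hence $D\in\mathcal D$ and $\|D\|\le C\varepsilon$.

For the lower bound, note that functions of order $O((1+t)^{-3})$ keep that order when convolved with each other, or with a measure having a finite absolute third moment. The densities $p_m$ and $\tilde N$ have this order, $\varphi$ has an exponential moment, and $N$ has bounded support in $t$. Also,

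$$\bigl(p_m*\mathbb{P}(\xi>\cdot)\bigr)(t)\ge\mathbb{P}(\xi>t)\int_0^tp_m.$$

Therefore $p_m*D_N\ge\alpha(1+t)^{-2}-C(1+t)^{-3}$. The density $p_m*\tilde F_\varepsilon$ is $O((1+t)^{-3})$ uniformly in $\varepsilon$. By (7), the second term of $D$ is thus at least $-C\varepsilon(1+t)^{-3}$.

So (6) holds with constants that do not depend on $\varepsilon$. For small $\varepsilon$, Lemma 4 supplies a first break $F$. Inserting it in front of the stick gives Lévy measure $\lambda_\alpha$, with $R_0=m+k+3$. $\square$

### 5.3 Truncation

Let $E$ be the event that one of $M$ Bernoulli process draws from $H$ uses an atom from a round after $R$. Paisley, Blei and Jordan (2012, Theorem 3) show that

$$\mathbb{P}(E)=1-\exp\Bigl\{-\gamma\sum_{i>R}\int\bigl(1-(1-\pi)^M\bigr)\lambda_i(d\pi)\Bigr\}.\tag{8}$$

Their proof applies to any independent Poisson rounds. This probability bounds the total variation distance between the data distributions under the full and truncated priors (Paisley and Jordan, 2016; Campbell et al., 2019).

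**Corollary 3** *The construction in Theorem 4 satisfies*

$$\mathbb{P}(E)\le\gamma Me^{-(R-R_0)/\alpha}.$$

*Every decomposition of $\mathrm{BP}(\alpha,\mu)$ into independent Poisson rounds $\mu\times\lambda_i$ with $\lambda_i((0,1])\le1$ satisfies*

$$\mathbb{P}(E)\ge c\min\{1,Me^{-R/\alpha}\}$$

*for all $R$ and $M$, where $c=c(\alpha,\gamma)>0$.*

*Proof.* The upper bound follows from (8), the inequality $1-(1-\pi)^M\le M\pi$, and Lemma 1.

For the lower bound, $\lambda_\alpha([x,1])\ge\alpha\ln(1/x)-C$. Thus $\lambda_\alpha([x_R,1])\ge R+1$ for $x_R=c'e^{-R/\alpha}$, with $c'=c'(\alpha)\in(0,1)$. The first $R$ rounds carry mass at most $R$, so the later rounds put mass at least one on $[x_R,1]$. The sum in (8) is then at least $1-(1-x_R)^M\ge(1-e^{-1})\min(1,Mx_R)$. $\square$

For $\mathrm{Beta}(1,\alpha)$ breaks and fixed $M$, the exact order of $\mathbb{P}(E)$ is $(\alpha/(1+\alpha))^R$, as the case $M=1$ of (8) shows. Theorem 4 changes the factor per round from $0.5$ to $0.368$ when $\alpha=1$, and from $0.2$ to $0.018$ when $\alpha=1/4$.

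Wang and Carin (2012) observed that the size-biased representation of the beta process converges faster per atom than the stick-breaking construction. Corollary 3 shows that a different choice of breaks removes this gap in rate. The result concerns the rate only: our $R_0$ is not small enough to be practical, and the first break law is given by a convergent series rather than a closed form.

## 6 Conclusion

We have shown that the series (2) decides whether a completely random measure has an i.i.d. stick-breaking construction, and that its density gives the break law. All Lévy densities $f(\pi)/\pi$ with $f$ bounded and nonincreasing pass this test, and growing rounds extend i.i.d. breaks to power laws. For the beta process, $\mathrm{Beta}(1,\alpha)$ breaks are forced in the i.i.d. case, while independent breaks reach the optimal truncation rate. It would be useful to find a stick with this rate whose laws are simple enough for posterior inference.

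## Appendix

**Proof of Lemma 3.** Let $T(x)=\int_x^1D$ and $h_0=T/(1-x)^\alpha$, and put

$$u_0=h_0'=-\frac{D}{(1-x)^\alpha}+\frac{\alpha T}{(1-x)^{\alpha+1}}.$$

Treating $x\le1/2$ and $x>1/2$ separately gives $|T|\le C\|D\|(1-x)^{\alpha+1}$. It follows that $|u_0|\le C\|D\|/x$ and $|u_0|_1\le C\|D\|$.

With $P\sim B$, define $Ku(x)=\mathbb{E}[P\,u(P(1-x))]$. Then $|Ku|_1\le|u|_1$. Using $1-P+Px\ge\max(x,1-P)$, we find

$$K[x^{-1}]=(1-x)^{-1},\qquad K[(1-x)^{-1}]\le\mathbb{E}[(1-P)^{-a}]\,x^{a-1},$$

$$K[x^{a-1}]=\mathbb{E}[P^a]\,(1-x)^{a-1},\qquad K[(1-x)^{a-1}]\le\mathbb{E}[P]\,x^{a-1}.$$

Here $\mathbb{E}(1-P)^{-a}<\infty$ and $\mathbb{E}P\le\mathbb{E}P^a<1$. So $u=\sum_{n\ge0}(-K)^nu_0$ converges pointwise and in $L^1$, and

$$u+Ku=u_0,\qquad|u|_1\le C\|D\|,\qquad|u-u_0|\le C\|D\|\frac{x^{a-1}}{1-x}.$$

Set $h(x)=\int_0^xu$, $G=(1-x)^\alpha h$ and $\Delta=-G'$. Since $G(0)=G(1)=0$, we have $\int\Delta=0$. The pointwise bound in the lemma follows from

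$$\Delta-D=bh-\frac{\alpha T}{1-x}-(1-x)^\alpha(u-u_0).$$

It remains to verify the equation. The derivative of $h(x)-\mathbb{E}h(P(1-x))$ is $u+Ku=h_0'$. Integrating and multiplying by $(1-x)^\alpha$ gives, for some constant $c$,

$$G(x)-\int_0^{1-x}\frac{G(y)}{1-y}\,b\Bigl(\frac{x}{1-y}\Bigr)dy=T(x)+c(1-x)^\alpha.$$

The left side integrates to zero, and $\int T=\int xD=0$. Hence $c=0$. Multiplying by $nx^{n-1}$ and integrating by parts, we obtain

$$\int x^n\Delta+\mathbb{E}[P^{n-1}]\int(1-x)^n\Delta=\int x^nD,\qquad n\ge1.$$

Thus the finite signed measures $x(\Delta+\tilde\Delta*\lambda_\alpha)$ and $xD$ have the same moments, and are equal. $\square$

**Proof of Lemma 4.** Constants here depend only on $\alpha,c_0,C_0$. Lemma 3 gives $|SD|_1\le C\|D\|$. By (5), the map

$$\Delta\mapsto S\bigl((\tilde B+\tilde\Delta)*D\bigr)$$

is a contraction of $L^1$ for small $\varepsilon$. Its fixed point satisfies $|\Delta|_1\le C\varepsilon$.

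Put $F=b+\Delta$. Then $\int F=1$, $|F|_1\le2$, and $F+\tilde F*\lambda_\alpha=\lambda_\alpha+\tilde F*D$. This is the required equation, so we only need to show that $F\ge0$.

By Lemma 3,

$$F=b+\tilde F*D+\rho,\qquad|\rho|\le C\varepsilon x^{a-1}b.\tag{9}$$

Write $F=F_+-F_-$ for its positive and negative parts. By (5), both $|\tilde F*D|$ and $|\tilde F_+*D|$ are at most $C\varepsilon(1-x)^\alpha/x$. In particular, $|F|\le2b$ on $[1/2,1)$ for small $\varepsilon$. With $\xi=-\ln(1-v)$, it follows that $\int(1+\xi)^3F_+(v)\,dv\le C$. Moreover,

$$\int_0^{1-x}F_+\ge B((0,1-x))-|\Delta|_1\ge\tfrac12$$

when $x$ and $\varepsilon$ are below fixed constants.

Now use (6) and the inequality $1+t\le(1+t-\xi)(1+\xi)$ for $0\le\xi\le t$. For such $x$,

$$x\,(\tilde F_+*D+\rho)(x)\ge\varepsilon\left(\frac{c_0}{2(1+t)^2}-\frac{C}{(1+t)^3}-Ce^{-at}\right).$$

This is nonnegative on an interval $(0,x_0]$, where $x_0$ does not depend on $\varepsilon$. On $[x_0,1)$, we have $|\tilde F_+*D|+|\rho|\le b$ once $\varepsilon$ is small.

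Hence (9) gives $F\ge-\tilde F_-*D$ on all of $(0,1)$, and so $|F_-|_1\le|F_-|_1|D|_1$. Since $|D|_1<1$, we conclude that $F_-=0$. $\square$

**Proof of Lemma 5.** *Case $|\alpha t-k|\le k^{2/3}$.* For large $k$ and all $s\ge0$,

$$\frac{p_k(t-s)}{p_k(t)}=\Bigl(1-\frac st\Bigr)_+^{k-1}e^{\alpha s}\le e^{s(\alpha-(k-1)/t)}\le e^{as}.$$

For each fixed $s$, the ratio tends to one uniformly over these $t$. By dominated convergence, $(p_k*D_0)(t)/p_k(t)$ tends uniformly to the total mass of $D_0$. So $p_k*D_0$ is positive in this range for large $k$.

*Case $|\alpha t-k|>k^{2/3}$.* For $|z|\le a$, the function $(1-z/\alpha)^ke^{zt}p_k(t)$ is the $\mathrm{Gamma}(k,\alpha-z)$ density, which is at most $2\alpha$. Hence

$$|p_k*D_0|(t)\le C(1-z/\alpha)^{-k}e^{-zt},$$

with $C$ depending on $\alpha$ and $D_0$. Taking $z=\pm\alpha/\sqrt k$ gives $|p_k*D_0|(t)\le Ce^{-y}$, where $y=|\alpha t-k|/\sqrt k>k^{1/6}$. Since $1+t\le Cy^6$, the product $(1+t)^3|p_k*D_0|(t)$ is at most $Cy^{18}e^{-y}$. This tends to zero uniformly in the range. $\square$
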